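# The Cost of Spurious Stationarity: Mirror Descent on Polynomials Takes $\epsilon^{-d^{\Theta(n)}}$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li and So showed that Bregman proximal-type methods can remain near a spurious stationary point for any prescribed number of steps, provided that they start close enough to it. We determine what this phenomenon costs when the start is not adversarial. For polynomials of degree $d$ in $n$ variables, the worst-case number of iterations that entropic mirror descent needs to find an $\epsilon$-stationary point is $\epsilon^{-d^{\Theta(n)}}$.

The upper bound is a non-asymptotic rate for the unmodified algorithm. It uses a genuine stationarity measure, is uniform in the coefficients, and holds on every polytope in standard form. The lower bound holds from the center of the cube, for every degree $2\le d\le 2^n\log(1/\epsilon)$, and for the standard kernels, including the Burg entropy. In the hard instance the iterates spend $\epsilon^{-d^{\Omega(n)}}$ consecutive steps next to one spurious stationary point.

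## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal X} f(x), \tag{P}$$

where $\mathcal X\subseteq[0,1]^n$ is a polytope and $f$ is a possibly nonconvex polynomial. Given a kernel $h(x)=\sum_i\varphi(x_i)$ and a surrogate model $\gamma$, a Bregman proximal-type method computes

$$x^{k+1}\in\operatorname*{argmin}_{y\in\mathcal X}\Big\{\gamma(y;x^k)+\frac1{t_k}D_h(y,x^k)\Big\}. \tag{1.1}$$

The linear surrogate gives mirror descent. We measure stationarity by

$$\operatorname{Gap}(x):=\max_{y\in\mathcal X}\langle\nabla f(x),x-y\rangle .$$

This function is continuous and vanishes exactly at the stationary points of (P).

Chen, Li and So [5] discovered that a kernel whose gradient blows up at the boundary creates *spurious stationary points*. These are non-stationary points at which (1.1) stalls. Their hardness theorem [5, Theorem 7] states that, for any $K$ and $\epsilon$, an initial point sufficiently close to a spurious point keeps $K$ iterates within distance $\epsilon$ of it. The revised version of their paper adds a nonconvex example in which a well-behaved initial point is drawn toward a spurious point. They ask how to obtain a valid non-asymptotic rate, possibly after modifying the algorithm.

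Two later developments bear on this question.

- Chen and So [6] proved that bounded entropic mirror descent sequences converge to stationary points for subanalytic, relatively smooth objectives under linear constraints; see also [4]. This guarantee is asymptotic.
- Building on [11], Anagnostides, Panageas, Patris and Sandholm [1] proved that multiplicative weights can need $2^{\Omega(n\log n)}$ iterations to reach accuracy $1/\mathrm{poly}(n)$ for a bilinear objective on two simplices. They also gave a doubly exponential lower bound for fictitious play with $n$ players at accuracy $2^{-n}$, and an $\exp(O(1/\epsilon^2))$ upper bound for lazy, alternating dynamics.

These results leave a basic question open: *For how long can spurious stationary points delay the unmodified method from a fair starting point?*

We answer it up to the constant in the top exponent. For entropic mirror descent started at the center of the cube,

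$$\boxed{\ \text{worst-case number of iterations until }\operatorname{Gap}\le\epsilon\ =\ \epsilon^{-d^{\Theta(n)}}.\ }$$

The lower bound (Theorem 2) gives the trapping conclusion of [5] with the initial point fixed at the minimizer of $h$, and with an explicit horizon. It applies already at constant accuracy. The upper bound (Theorem 3) shows that this horizon has the optimal form. It also supplies, for polynomial objectives, the rate asked for in [5]. We know of no earlier explicit rate for the unmodified method that is uniform over this class.

**Main technical novelty.** The upper bound begins with a regret argument of the kind used in [1]: while the gap is large, the iterates must move each time the elapsed time grows by a factor of order $n/\epsilon$. Following D'Acunto and Kurdyka [7], we compare the trajectory with an algebraic curve on which the gradient is nearly minimal within each level set. A bound on the length of this curve would give only a time exponential in $1/\epsilon$. The new step shows that the motion is concentrated on $d^{O(n)}$ ranges of scales, each of which multiplies the elapsed time by a power of $1/\epsilon$. This decomposition is related in spirit to Yomdin's parametrizations [14].

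The lower bound uses the inertia exploited in [1, 11]: each move must undo the dual displacement accumulated earlier. We apply it to two devices.

- A quadratic *counter* reweights the local Max-Cut construction of Michel and Scott [10]. Counters in continuous descent dynamics appear in [12].
- A *rotor* runs around a six-cycle of the kind studied in game dynamics [8]. A chain of $q$-th roots, inspired by Nesterov's Chebyshev–Rosenbrock function [9], makes this rotation a descent motion for $q^{\Omega(n)}$ turns.

Auxiliary variables keep the gap large at every iterate and steer the method from the center into these devices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $|I|$ for Lebesgue measure, and $\tau_k=t_0+\dots+t_{k-1}$ for the elapsed time. The letters $c,C$ denote positive constants that depend only on the kernel and may change from line to line.

## 2. Assumptions and justification

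**Assumption 1 (Objective).** The polynomial $f$ has degree at most $d$, where $d\ge2$. On $\mathcal X$ it satisfies $\|\nabla f\|_\infty\le1$ and $\|\nabla^2f\|\le1$.

Every polynomial satisfies these bounds after scaling.

**Assumption 2 (Setting of the upper bound).**

1. $\mathcal X=\{x\ge0:Ax=b\}\subseteq[0,1]^n$, the matrix $A$ has full row rank, and $x^0\in\mathcal X$ is strictly positive.
2. $\varphi$ is continuous on $[0,\infty)$, and $\varphi''(s)=s^{p-2}$ for a rational $p\in(0,1]$.
3. $\gamma(\cdot\,;x)$ is $C^1$, and $\|\nabla_y\gamma(y;x)-\nabla f(x)\|\le\|y-x\|$ on $\mathcal X$.
4. $0<t_k\le1/(8\chi\sqrt n)$, where $\chi\ge1$ bounds $\|I-A^\top(AWA^\top)^{-1}AW\|$ over all positive diagonal matrices $W$.

The case $p=1$ is the Shannon entropy, and $p<1$ gives fractional power kernels. Condition 3 holds for the linear, second-order and exact surrogates. A finite $\chi$ always exists [13], and $\chi=2\sqrt n$ works for any product of simplices. The iterates are strictly positive because $\varphi'(0^+)=-\infty$.

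**Assumption 3 (Setting of the lower bound).** We have $\mathcal X=[0,1]^n$. The function $\varphi$ is $C^2$ on $(0,1)$, with $\inf\varphi''>0$, $\varphi(1-s)=\varphi(s)$ and $\varphi'(0^+)=-\infty$. Moreover,

$$|\varphi'(s/2)|\le C|\varphi'(s)|\qquad(0<s\le1/4). \tag{2.1}$$

This covers the Hellinger kernel rescaled to $[0,1]$. It also covers $\varphi(s)=\varphi_0(s)+\varphi_0(1-s)$, where $\varphi_0$ is the Shannon, Burg or a fractional power kernel. In that case the cube is a product of $n$ two-point simplices with kernel $\varphi_0$. In particular, the Fermi–Dirac kernel on the cube fits both settings.

## 3. Main results

**Definition 1 ([5]).** A point $x\in\mathcal X$ is a *spurious stationary point* if it is not stationary, but some element of $\nabla f(x)+\mathcal N_{\mathcal X}(x)$ vanishes on every coordinate $i$ with $x_i\in\operatorname{int}\operatorname{dom}\varphi$.

**Theorem 2 (Hardness).** *Under Assumption 3 there are $c,\epsilon_0,n_0>0$, depending only on $\varphi$, with the following property. Let $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and $2\le d\le2^n\log(1/\epsilon)$, and put*

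$$K=\epsilon^{-d^{cn}}.$$

*There is a polynomial $f$ satisfying Assumption 1 on which mirror descent, started at $(\frac12,\dots,\frac12)$ with any step sizes $t_k\in(0,1]$ of divergent sum, behaves as follows. For some index $k_0$ and some spurious stationary point $\tilde x$,*

$$\operatorname{Gap}(x^k)>\epsilon\quad(0\le k\le k_0+K),\qquad\|x^k-\tilde x\|\le\epsilon\quad(k_0\le k\le k_0+K).$$

The next theorem limits how long any such delay can last.

**Theorem 3 (Non-asymptotic rate).** *Under Assumptions 1 and 2, put $R=\max_{y\in\mathcal X}D_h(y,x^0)$. There is a constant $C$, depending only on $p$, such that for all $\epsilon\in(0,\frac12]$,*

$$\tau_k\ge(1+R)\,\epsilon^{-d^{Cn}}\quad\Longrightarrow\quad\min_{l\le k}\operatorname{Gap}(x^l)\le\epsilon .$$

Writing the cube as a product of simplices in $\mathbb R^{2n}$ and applying both theorems gives the following.

**Corollary 4.** *Run mirror descent with the Fermi–Dirac kernel from the center of $[0,1]^n$, with step size $1/(32n)$. In the parameter range of Theorem 2, the worst-case number of iterations needed to reach $\operatorname{Gap}\le\epsilon$ under Assumption 1 lies between $\epsilon^{-d^{cn}}$ and $\epsilon^{-d^{Cn}}$, for absolute constants $c,C>0$.*

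**Remark 5.**

(i) On the same class, Euclidean projected gradient descent needs only $O(n^2/\epsilon^2)$ iterations. The delay is therefore caused by the geometry.

(ii) For fixed $n\ge n_0$ and $d$, the restriction on $d$ disappears as $\epsilon\to0$. Thus the optimal exponent $\alpha$ in a uniform best-iterate rate $O(k^{-\alpha})$ is $d^{-\Theta(n)}$.

(iii) For the Shannon kernel, $R\le n+n\log(1/\min_ix_i^0)$. Fix a polynomial instance and a constant step size. Trapping $K$ iterates in a small ball around a spurious point, as in [5, Theorem 7], then forces $\min_ix_i^0\le e^{-\Omega(K)}$. The exponentially small initial coordinate in [5, Example 6] is unavoidable for every polynomial objective.

(iv) Theorem 3 applies to simultaneous multiplicative weights with a small constant step in finite potential games. For games of fixed size it gives a bound polynomial in $1/\epsilon$, without the laziness or alternation used in [1].

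## 4. Closing remark

Theorem 2 includes barrier kernels, whereas the proof of Theorem 3 uses that the boundary is at finite distance in the metric $\nabla^2h$. This leaves a question:

*Does the upper bound $\epsilon^{-d^{O(n)}}$ also hold for the Burg entropy?*

We have not tried to match the constants $c$ and $C$ in Corollary 4.

## References

[1] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[2] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] H. Chen, J. Fan, A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[5] H. Chen, J. Li, A. M.-C. So. Spurious stationarity and hardness results for mirror descent. Revised as *Spurious stationarity and hardness results for Bregman proximal-type algorithms*, arXiv:2404.08073, May 2026. Numbering refers to the earlier version.

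[6] H. Chen, A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

[7] D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. *Annales Polonici Mathematici* 127, 2021.

[8] A. Gaunersdorfer, J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior* 11, 1995.

[9] M. Gürbüzbalaban, M. L. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Analysis* 75, 2012.

[10] L. Michel, A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

[11] I. Panageas, N. Patris, S. Skoulakis, V. Cevher. Exponential lower bounds for fictitious play in potential games. *NeurIPS*, 2023.

[12] J. Šíma, P. Orponen. Exponential transients in continuous-time symmetric Hopfield nets. *ICANN*, LNCS 2130, 2001.

[13] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112, 1989.

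[14] Y. Yomdin. Analytic reparametrization of semi-algebraic sets. *Journal of Complexity* 24, 2008.

---

Appendix A develops the algebraic tools, and Appendix B proves Theorem 3. Appendix C constructs the counter and the rotor, Appendix D analyzes their dynamics, and Appendix E proves Theorem 2. The two proofs are independent and use separate notation.

## Appendix A. Two lemmas on algebraic curves

Besides Bézout's theorem, we use three standard facts [2]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable is smooth outside a finite set.
- A polynomial has finitely many critical values on a smooth algebraic manifold.

We also use the Remez inequality [3]. If $\deg P\le D$ and $Y\subseteq[-1,1]$ has positive measure, then $\max_{[-1,1]}|P|\le(8/|Y|)^D\sup_Y|P|$.

Say that a function $y$ on an interval has *degree at most $D$* if it is semialgebraic and $P(r,y(r))=0$ outside a finite set, for some nonzero polynomial $P$ of degree at most $D$.

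**Lemma 6.** *Let $F,V,q_1,\dots,q_m$ be polynomials on $\mathbb R^N$ of degree at most $e$, where $e\ge2$. Suppose that on $Z=\{q=0\}$ the gradients $\nabla q_l$ are independent and $V\ge0$. Let $\mathcal K\subseteq Z$ be compact and connected, and let $\vartheta>0$. There is a map $\hat w:F(\mathcal K)\to Z$ whose coordinates have degree at most $(2N+2)e^{2N+1}$, such that*

$$F(\hat w(r))=r,\qquad V(\hat w(F(w)))\le V(w)+\vartheta\quad(w\in\mathcal K).$$

**Proof.** Choose $\varrho>0$ with $\varrho(\|w\|+1)^2\le\vartheta$ on $\mathcal K$. For $\|a\|<1$, let $\hat w(r)$ be a semialgebraic choice of a minimizer of the coercive function $V+\varrho\|\cdot-a\|^2$ on $Z\cap\{F=r\}$. Both displayed properties hold. It remains to choose $a$ so that the degree bound holds.

For all but finitely many $r$, the Lagrange conditions give $a=\mathsf a(\hat w(r),\lambda)$ for some $\lambda\in\mathbb R^{m+1}$, where

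$$\mathsf a(w,\lambda)=w+\frac1{2\varrho}\Big(\nabla V(w)-\lambda_0\nabla F(w)-\sum_l\lambda_l\nabla q_l(w)\Big).$$

Fix $i$ and put $N'=N+m+1\le2N+1$. The list $(q,\mathsf a,F,w_i)$ consists of $N'+1$ polynomials of degree at most $e$ in $N'$ variables. For $D=(N'+1)e^{N'}$,

$$\binom{D+N'+1}{N'+1}>e^{N'}\binom{D+N'}{N'}\ge\binom{eD+N'}{N'}.$$

Counting dimensions therefore gives a nontrivial identity of degree at most $D$:

$$\sum_\alpha q(w)^\alpha R_\alpha(\mathsf a(w,\lambda),F(w),w_i)=0 .$$

Let $k$ be the least value of $|\alpha|$ with $R_\alpha\neq0$. For $w\in Z$, replace $w$ by $w+s\xi$, divide by $s^k$, and let $s\to0$. Since $Dq(w)$ is onto, every $R_\alpha(\mathsf a,F,w_i)$ with $|\alpha|=k$ vanishes on $Z\times\mathbb R^{m+1}$.

Take one such nonzero $R_\alpha$. For $a$ outside a proper algebraic set, $R_\alpha(a,\cdot,\cdot)$ is a nonzero polynomial. It vanishes at $(r,\hat w_i(r))$ for all but finitely many $r$. Choose an $a$ that works for every $i$. ∎

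**Lemma 7.** *Let $y_1,\dots,y_n:I\to[-1,1]$ have degree at most $D$ on a compact interval $I$. Put $\psi=\sum_i|y_i'|$ and let $\vartheta\in(0,1)$. Then $I$ can be cut into at most $30n^2D^4$ intervals $I'$, each satisfying one of*

$$\text{(a)}\ \int_{I'}\psi\le\vartheta,\qquad\qquad\text{(b)}\ \psi\le\frac{2nB^2}{|I'|}\ \text{ a.e. on }I',$$

*where $B=(16nD/\vartheta)^D$.*

**Proof.** Let $P_i$ be a polynomial associated with $y_i$.

*Step 1: a derivative bound.* Consider each irreducible factor $Q(r,y)$ of each $P_i$ that depends on both variables. Mark the $r$-coordinates of its common real zeros with each of

$$Q_y,\qquad y^2-1,\qquad H_Q=Q_{rr}Q_y^2-2Q_{ry}Q_rQ_y+Q_{yy}Q_r^2,$$

omitting $H_Q$ if $Q$ divides it. By Bézout's theorem, at most $4nD^2$ points are marked. Let $\mathcal Z$ consist of those in $I$, together with the endpoints of $I$.

Near all but finitely many points, $y_i$ is either constant or a smooth branch of such a curve $Q=0$. By the implicit function theorem and compactness, this branch continues over the whole component of $I\setminus\mathcal Z$, with values in $(-1,1)$. Its second derivative $-H_Q/Q_y^3$ does not change sign there. Convexity or concavity gives

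$$\psi(r)\le2n/\operatorname{dist}(r,\mathcal Z)\quad\text{a.e.}$$

Cut $I$ at the points of $\mathcal Z$ and at the midpoints between consecutive ones. This gives at most $10nD^2$ pieces. Each has the form $\{r_0\pm s:0<s<s_0\}$, with a fixed sign, and $\psi\le2n/s$ on it.

*Step 2: separation of scales.* On one piece, write

$$P_i(r_0\pm s,y)=\sum_{j=0}^Ds^jP_{ij}(y),\qquad a_{ij}=\max_{[-1,1]}|P_{ij}|.$$

There are at most $nD^2$ values $s_*>0$ at which $a_{ij}s_*^j=a_{ij'}s_*^{j'}\ne0$ for some $i$ and $j\neq j'$. Cut the piece at all $s_*/B$ and $Bs_*$. This gives at most $3nD^2$ intervals. Any of them that lies in some $[s_*/B,Bs_*]$ satisfies (b).

On any other interval, for each $i$, one term $a_{ij}s^j$ exceeds every other term by a factor of at least $B$. Hence $y_i$ takes its values in

$$Y=\{y\in[-1,1]:|P_{ij}(y)|\le Da_{ij}/B\}.$$

The Remez inequality gives $|Y|\le8(D/B)^{1/D}\le\vartheta/(nD)$. All but finitely many values are taken by $y_i$ at most $D$ times. Therefore $\int_{I'}|y_i'|\le D|Y|\le\vartheta/n$, which proves (a). ∎

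## Appendix B. Proof of Theorem 3

Suppose that $\operatorname{Gap}(x^k)>\epsilon$ for all $k\le K$. We bound $T=\tau_K$.

### B.1. Interpolation

Put $g^k=\nabla_y\gamma(x^{k+1};x^k)$, so that $\|g^k\|\le2\sqrt n$. For $\tau\in[\tau_k,\tau_{k+1}]$ define

$$x(\tau)=\operatorname*{argmin}_{y\in\mathcal X}\{(\tau-\tau_k)\langle g^k,y\rangle+D_h(y,x^k)\}.$$

By the optimality conditions, this curve joins $x^k$ to $x^{k+1}$ and satisfies

$$\dot x=-W(g^k+A^\top\mu),\qquad W=\operatorname{Diag}(x_i^{2-p}),$$

where $\mu$ is determined by $A\dot x=0$. Define the seminorm

$$|v|_x=\min_\mu\|W^{1/2}(v+A^\top\mu)\|\le\|v\|,$$

with associated bilinear form $\langle\cdot,\cdot\rangle_x$, and put $\upsilon(\tau)=|g^k|_{x(\tau)}$. Then $\|\dot x\|\le\upsilon$ and $\langle v,\dot x\rangle=-\langle v,g^k\rangle_x$.

Since $|\dot x_i/x_i|\le2\chi\sqrt n$, the function $\upsilon$ varies by a factor of at most $2$ during a step. Consequently

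$$\|\nabla f(x(\tau))-g^k\|\le\|x(\tau)-x^k\|+\|x^{k+1}-x^k\|\le4t_k\upsilon(\tau)\le\upsilon(\tau)/2 .$$

With $r(\tau)=f(x(\tau))$, it follows that

$$-\dot r\ge\upsilon^2/2,\qquad|\nabla f(x)|_x\le3\upsilon/2 . \tag{B.1}$$

If $\upsilon$ vanished during a step, then $x^{k+1}=x^k$ and $\nabla f(x^k)\in\operatorname{range}A^\top$, so the gap would be zero. Hence $\inf_{[0,T]}\upsilon>0$.

### B.2. The iterates cannot stand still

Write $\langle\tau\rangle=1+R+\tau$ and $\delta=\epsilon/(6\sqrt n)$. We claim that for $[\alpha,\beta]\subseteq[0,T]$,

$$\int_\alpha^\beta\upsilon\le\delta\quad\Longrightarrow\quad\langle\beta\rangle\le\frac{7n}\epsilon\langle\alpha\rangle . \tag{B.2}$$

For every $y\in\mathcal X$,

$$\tfrac{d}{d\tau}D_h(y,x(\tau))=\langle g^k,y-x(\tau)\rangle\le2n .$$

Thus $D_h(y,x(\tau))\le R+2n\tau$.

To prove (B.2) we may assume $\beta-\alpha>2$. Let $\tau_j$ and $\tau_l$ be the first and last iteration times in $[\alpha,\beta]$, and let $y$ attain $\operatorname{Gap}(x^j)$. On $[\tau_j,\tau_l]$ we have $\|x(\tau)-x^j\|\le\delta$ and $\|g^k-\nabla f(x^j)\|\le2\delta$. The derivative above is therefore at most $-\epsilon+3\sqrt n\,\delta=-\epsilon/2$. Since $D_h\ge0$,

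$$\tau_l-\tau_j\le2(R+2n\tau_j)/\epsilon\le4n\langle\alpha\rangle/\epsilon,$$

which proves (B.2).

### B.3. Comparison with an algebraic curve

Write $p=p_1/p_2$ with positive integers $p_1,p_2$. Use the variables $w=(z,\tilde z,\mu)$, and set $x_i=z_i^{2p_2}$. Define

$$Z=\{Ax=b,\ z_i\tilde z_i=1\ \forall i\},\qquad F=f(x),\qquad V=\sum_ix_i^{2-p}\big(\nabla f(x)+A^\top\mu\big)_i^2 .$$

These are polynomials of degree at most $Cd$ in at most $3n$ variables. The constraint gradients are independent because $z_i\ne0$ and $A$ has full row rank. Also $|z_i|\le1$ on $Z$.

Lift the trajectory continuously to $Z$, choosing $\mu$ so that $V=|\nabla f|_x^2$. Apply Lemma 6 with $\vartheta=\inf\upsilon^2$. We obtain a curve $\hat w(r)$ on $I=[r(T),r(0)]$, with coordinates of degree at most $D\le d^{Cn}$. By (B.1), $V(\hat w(r(\tau)))\le4\upsilon(\tau)^2$.

Along this curve $f(\hat x(r))=r$ and $A\hat x'(r)=0$. Put $\psi=\sum_i|\hat z_i'|$. The Cauchy–Schwarz inequality gives

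$$1=\langle\nabla f+A^\top\hat\mu,\hat x'\rangle\le\sqrt V\Big(\sum_i4p_2^2\,\hat z_i^{\,2p_1-2}(\hat z_i')^2\Big)^{1/2}\le2p_2\sqrt V\,\psi .$$

Hence $1/\upsilon(\tau)\le C\psi(r(\tau))$ almost everywhere. Suppose that $r(\tau)$ stays in an interval $I'$ during $[\alpha,\beta]$. By (B.1), a change of variables and the Cauchy–Schwarz inequality,

$$\int_\alpha^\beta\upsilon\le C\int_{I'}\psi,\qquad\beta-\alpha\le C\int_{I'}\psi^2,\qquad\Big(\int_\alpha^\beta\upsilon\Big)^2\le2(\beta-\alpha)|I'| . \tag{B.3}$$

### B.4. Counting scales

Apply Lemma 7 to the functions $\hat z_i$ with $\vartheta=\delta/C$. Let $I'$ be one of the resulting intervals, traversed during $[\alpha,\beta]$.

If $\int_\alpha^\beta\upsilon\le\delta$, then (B.2) applies. By (B.3), this covers every interval of type (a).

Otherwise $I'$ has type (b). Choose $\beta'$ with $\int_\alpha^{\beta'}\upsilon=\delta$. By (B.2) and the third inequality in (B.3),

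$$\frac1{|I'|}\le\frac{2\beta'}{\delta^2}\le\frac{14n\langle\alpha\rangle}{\epsilon\delta^2}.$$

The second inequality in (B.3) gives $\beta-\alpha\le Cn^2B^4/|I'|$.

In both cases $\langle\beta\rangle\le(CnD/\epsilon)^{CD}\langle\alpha\rangle$. Multiplying over the at most $30n^2D^4$ intervals yields

$$T<\langle T\rangle\le(1+R)(CnD/\epsilon)^{Cn^2D^5}\le(1+R)\,\epsilon^{-d^{Cn}}.\qquad∎$$

## Appendix C. The counter and the rotor

From now on Assumption 3 holds, and $\theta>0$ is sufficiently small in terms of $\varphi$ alone. The function $\sigma=(\varphi')^{-1}$ is increasing and Lipschitz, and $\sigma(-u)=1-\sigma(u)$. Iterating (2.1) gives

$$|\varphi'(s)|\le Cs^{-C}\quad(s\le1/4),\qquad\sigma(-u)\le Cu^{-c}\quad(u\ge1). \tag{C.1}$$

Mirror descent on a function $F$, started at the center, reads

$$u^0=0,\qquad u^{k+1}=u^k-t_k\nabla F(\sigma(u^k)).$$

We index iterates by their times $\tau=\tau_k$. We write $\dot u=-\nabla F$ for the rate of change during the step that begins at $\tau$.

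### C.1. Common structure

Both devices have variables $x_i$ called *bits*. One bit $x_\star$ is the *starter*. The others are *ordinary* and carry scales $\lambda_i\in(0,1]$. Each device has:

- a multi-affine quadratic $E$ in the bits;
- a *core* $Q$, which is $E$ plus a driving term;
- a walk $v^0=0,v^1,\dots$ on the vertices of the cube of bits, whose step from $v^s$ to $v^{s+1}$ flips one bit $i_s$.

Two bits are *neighbors* if their product occurs in $E$. Both devices will have the following properties.

**(W1)** We have $i_0=\star$, and the starter is never flipped again. The derivative $-\partial_\star Q$ is a nonnegative combination of ordinary bits, with total weight at most $2$.

**(W2)** Each bit has at most five neighbors.

**(W3)** For an ordinary bit $i$, the derivative $\partial_iE$ vanishes at $v^s$ and $v^{s+1}$ whenever $i=i_s$. It does not vanish at $v^0$, or at three consecutive vertices of the walk.

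A *position* on the walk is a pair $(s,\nu)$ with $\nu\in[0,1]$. It represents the point $\bar x=(1-\nu)v^s+\nu v^{s+1}$.

We say that the *force pattern* holds at this position if, for each ordinary bit $i$, the value of $(1-2v_i^s)\partial_iQ$ at the current iterate is within $C_0\|x-\bar x\|_\infty$ of a number $B_i$ such that $|B_i|\le C_0\lambda_i$ and

$$\begin{cases}\theta\lambda_i/C_0\le-B_i\le C_0\theta\lambda_i&\text{if }i=i_s,\\ B_i\ge-C_0\theta\lambda_i,\ \text{ and }B_i\ge\lambda_i/C_0\text{ when }\nu\le\frac12&\text{if }i=i_{s+1},\\ B_i\ge\theta\lambda_i/C_0&\text{otherwise.}\end{cases} \tag{C.2}$$

Here $C_0$ is an absolute constant. In words, one bit is pushed weakly across the cube, the next bit is at first held strongly, and all other bits are held in place.

### C.2. The counter

The counter with $J$ levels has ordinary bits $x_{j,l}$, where $1\le j\le J$ and $1\le l\le6$. Level $j$ has scale $\lambda_j=8^{-j}$. Define the affine *ports*

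$$x_{1,0}=1,\quad x_{1,7}=0,\quad x_{j+1,0}=x_{j,1}-x_{j,3}+x_{j,5},\quad x_{j+1,7}=x_{j,2}-x_{j,4}+x_{j,6}.$$

For $0\le l\le6$ let $W_{j,l}=x_{j,l}+x_{j,l+1}-2x_{j,l}x_{j,l+1}$. On Boolean values this indicates a disagreement, which we call a *wall*. Put $w_{j,l}=\frac78\lambda_j$ if $l$ is odd and $j<J$, and $w_{j,l}=\lambda_j$ otherwise. Set

$$E=\sum_{j,l}w_{j,l}W_{j,l}+\lambda_1(1-x_\star)x_{1,1},\qquad E_1=\sum_{j,l}(6-l)\lambda_jW_{j,l},\qquad Q=E+\theta E_1 .$$

A *word* is a sequence $(l_1,\dots,l_j)$ in $\{0,\dots,6\}$, with $1\le j\le J$, such that $l_1,\dots,l_{j-1}$ are odd and $l_j$ is even unless $j=J$. The number of words satisfies $M_1=7$ and $M_J=4+3M_{J-1}$, so it equals $M=3^{J+1}-2$.

Suppose that a level consists of $l$ equal Boolean values followed by $6-l$ opposite ones. Then both ports of the next level are Boolean, and they differ exactly when $l$ is odd. Working down from level 1, each word therefore determines a unique vertex with $x_\star=1$ whose walls are exactly $(1,l_1),\dots,(j,l_j)$.

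Let $v^1,\dots,v^M$ be these vertices in lexicographic order. The first has all ordinary bits equal to zero. We also allow the final position $(M,0)$, at which only the third case of (C.2) occurs.

**Lemma 8.** *The counter satisfies (W1)–(W3), and the force pattern holds at every position. At $v^M$, the derivative $\partial_iE$ vanishes for only one ordinary bit, namely $i_{M-1}$, and that bit is flipped only once.*

**Proof.** Consecutive words differ by one of three moves. In each move $l$ is the $j$-th letter, and the single bit $x_{j,l+1}$ is flipped.

| Move | Condition | Decrease of $E_1$ |
|---|---|---|
| $(\dots,l)\to(\dots,l+1,0)$ | $j<J$, $l\in\{0,2,4\}$ | $\lambda_j-6\lambda_{j+1}=\lambda_j/4$ |
| $(\dots,l,6)\to(\dots,l+1)$ | $j<J$, $l$ odd | $\lambda_j$ |
| $(\dots,l)\to(\dots,l+1)$ | $j=J$, $l\le5$ | $\lambda_j$ |

Since $\frac78\lambda_j=\lambda_j-\lambda_{j+1}$, the function $E$ equals $\lambda_1$ at every word.

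Now flip an ordinary bit of level $j$ at $v^s$, where $s\ge1$.

- If the bit is not adjacent to a wall, two walls appear on its level. The next level's contribution changes by at most $\lambda_j/8$. Hence $E$ rises by at least $\frac74\lambda_j$.
- If it is adjacent to the last wall of the word, the flip is one of the three moves or its reverse.
- If it is adjacent to an earlier wall, that wall moves to an even position, at cost $\lambda_j/8$. One of $W_{j+1,0},W_{j+1,6}$ is toggled. If a wall is removed, the flip leads to $v^{s\pm1}$. Otherwise the total cost is $\lambda_j/4$.

Thus every such flip that leaves the walk raises $E$ by at least $\lambda_j/4$. At $v^0$ the same is true of all ordinary bits, because of the starter term. A flip on level $j$ changes $E_1$ by at most $12\lambda_j$, so these flips raise $Q$ by at least $\lambda_j/5$.

The bits of each level are flipped in the cyclic order $1,\dots,6$, and those of level 1 only once. Hence any three consecutive $i_s$ are distinct. This proves (W3) and the last assertion. Properties (W1) and (W2) are immediate.

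Take $B_i=(1-2v_i^s)\partial_iQ(\bar x)$. For $i=i_s$, this is the change of $Q$ along the move. For any other bit, it interpolates linearly between the costs of flipping that bit at $v^s$ and at $v^{s+1}$. This gives (C.2). The error bound holds because the rows of $\nabla^2Q$ have bounded absolute sums. ∎

### C.3. The rotor

Fix integers $q\ge16$ and $J$. Let $a$ and $A$ be large constants, chosen below, and put

$$\beta=q^{-J},\qquad M=\lfloor q^{J/2}\rfloor,\qquad\lambda=(2^{-q}\beta)^A,\qquad\kappa=\theta\lambda/\beta^2 .$$

There are three ordinary bits, all of scale $\lambda$, and

$$E=\lambda\big[x_2+x_1x_3-x_1x_2-x_2x_3+(1-x_\star)(x_1+x_3)\big].$$

After flipping the starter, the walk repeats the cycle $000,100,110,111,011,001$. When $x_\star=1$, the function $E$ is zero on this cycle and equals $\lambda$ at the other two vertices. So (W2) and (W3) hold.

With $\omega=e^{\mathrm i\pi/3}$, define $\zeta_0(x)=1+\omega^2x_1+\omega^3x_2+\omega^4x_3$. Then $\zeta_0(v^s)=\omega^{s-1}$ for $s\ge1$, so the walk winds around the origin.

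Add $2J$ variables $\xi_j,\xi_j'\in[0,1]$, and define the *gears*

$$\zeta_j=1+a(\xi_j-\tfrac12)+\mathrm ia(\xi_j'-\tfrac12),\qquad1\le j\le J.$$

Set

$$e_j=\zeta_j^q-\zeta_{j-1}+\mathrm i\beta q^{j-1-J},\qquad\Phi=\frac12\sum_{j=1}^J|e_j|^2-\beta\operatorname{Im}\zeta_J,\qquad Q=E+\kappa\Phi .$$

The core has degree $2q$ and satisfies (W1). For large $A$, the gradient entries and absolute Hessian row sums of $\kappa\Phi$ are at most $1$ on the cube.

The gears are meant to track successive $q$-th roots of $\zeta_0$. The term $-\beta\operatorname{Im}\zeta_J$ then rewards each further turn of $\zeta_0$.

**Lemma 9.** *Given $C_1$, one can choose $a$, $A$ and a lower bound on $J$, depending only on $C_1$ and $\varphi$, so that the following holds. Update the gear variables by mirror descent on $Q$ from the center. Let $\bar x(\tau)$ be positions on the first $M$ edges of the walk, starting at $v^0$, with consecutive positions on a common edge. Suppose that up to the present time:*

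1. *each step changes $\zeta_0(\bar x)$ by at most $C_1\theta\lambda t_k$;*
2. *$\|x-\bar x\|_\infty\le\beta^3$ at all times $\tau\ge\beta^{-C_1}$.*

*Then the force pattern holds at the present time, with an absolute constant $C_0$.*

**Proof.** Write $\rho=\|x-\bar x\|_\infty\le1$. In this proof $\zeta_0$ means $\zeta_0(\bar x)$, and $e_j$ and $\Phi$ are evaluated with this value. The true value of $e_1$ differs by at most $3\rho$.

The gradient of $\Phi$ in $\zeta=(\zeta_1,\dots,\zeta_J)$, written as a complex vector, is

$$G_j=q\,\overline{\zeta_j}^{\,q-1}e_j-e_{j+1},\qquad e_{J+1}:=\mathrm i\beta . \tag{C.3}$$

Initially $G=0$. We prove by induction that

$$\max_j|e_j|\le\beta,\qquad\|G\|\le\beta^2/100 . \tag{C.4}$$

*Step 1: local convexity.* Let $\Omega$ be the region where $\frac12\le|\zeta_0|\le2$ and $\max_j|e_j|\le3\beta$. Induction on $j$ gives $|\zeta_j|^q\in[\frac14,4]$ on $\Omega$, for $j\ge1$.

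The Jacobian of $e$ in $\zeta$ is bidiagonal. Its diagonal entries have moduli in $[q/4,4q]$, and its subdiagonal entries equal $-1$. Its singular values therefore lie in $[q/8,5q]$. The remaining part of $\nabla_\zeta^2\Phi$ has norm $O(q^2\beta)$. For large $J$, it follows that

$$\tfrac1{100}q^2I\preceq\nabla^2_\zeta\Phi\preceq30q^2I\quad\text{on }\Omega . \tag{C.5}$$

*Step 2: tracking.* A step of size $t$ changes $\zeta$ by

$$-t\kappa a^2\,\Sigma\,(G+O(q\rho)),$$

where $\Sigma$ is a real diagonal matrix of intermediate values of $\sigma'$. The gear variables are within $3/a$ of $\frac12$. For large $a$, and then large $A$, we thus have $\|\Sigma/\sigma'(0)-I\|\le10^{-4}$.

The step in $(\zeta_0,\zeta)$ has length $O(\kappa a^2q+\theta\lambda)$. For large $A$ this is much smaller than $\beta/q$, so the whole segment lies in $\Omega$.

Put $\mu=\kappa a^2q^2$, which is small. By (C.5), the averaged Hessian times $\Sigma$ has norm at most $Cq^2$ and symmetric part at least $cq^2I$. Hence the next value $G^+$ satisfies

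$$\|G^+\|\le(1-ct\mu)\|G\|+Cq\,\big(t\mu\rho+|\Delta\zeta_0|\big), \tag{C.6}$$

with $c,C$ independent of $a$ and $A$. Summing this recursion and using the two hypotheses gives

$$\|G^+\|\le Cq\Big(\mu\beta^{-C_1}+\beta^3+\frac{C_1\beta^2}{a^2q^2}\Big).$$

This is at most $\beta^2/100$ when $a$, $J$ and then $A$ are large enough. By (C.3), $|e_j|\le(|G_j|+|e_{j+1}|)/2$. Downward induction on $j$ now restores (C.4).

*Step 3: the force on the bits.* Along the piecewise linear interpolation, $\zeta_j^q/\zeta_{j-1}=1+O(\beta)$. Continuous logarithms therefore satisfy $q\log\zeta_j=\log\zeta_{j-1}+O(\beta)$. Since $|\log\zeta_0|\le2M$,

$$\zeta_J=1+O(\sqrt\beta),\qquad\prod_{j=1}^J\zeta_j^{q-1}=\frac{\zeta_0}{\zeta_J}\,(1+O(J\beta)).$$

Solving (C.3) for $e_1$ gives, for large $J$,

$$\big|e_1-\mathrm i\beta^2/\overline{\zeta_0}\big|\le\|G\|+C\beta^2(\sqrt\beta+J\beta)\le\beta^2/20 .$$

Up to an error $3\rho$, the derivative of $\kappa\Phi$ in an ordinary bit $i$ is therefore

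$$-\kappa\operatorname{Re}(\overline{e_1}\,\partial_i\zeta_0)=-\theta\lambda\big(\operatorname{Im}(\partial_i\zeta_0/\zeta_0)+\delta_i\big),\qquad|\delta_i|\le\tfrac1{20}.$$

On an edge $s\ge1$ we have $\zeta_0=\omega^{s-1}Z$, where $Z=1+\nu\omega^2$. Up to errors of at most $\theta\lambda/20$, we may thus take

$$B_{i_s}=-\theta\lambda\operatorname{Im}\frac{\omega^2}Z,\qquad B_{i_{s+1}}=(1-\nu)\lambda-\theta\lambda\operatorname{Im}\frac{\omega^3}Z,\qquad B_{i_{s+2}}=\nu\lambda-\theta\lambda\operatorname{Im}\frac{\omega^4}Z .$$

Here $\operatorname{Im}(\omega^2/Z)\in[0.8,1.2]$, and $\operatorname{Im}(\omega^4/Z)\le-\frac12$ when $\nu\le\frac12$. This gives (C.2).

On the edge $s=0$ we have $\zeta_0=1$. Up to the same errors, the three values are

$$(1-\nu)\lambda-\tfrac{\sqrt3}2\theta\lambda,\qquad\lambda,\qquad(1-\nu)\lambda+\tfrac{\sqrt3}2\theta\lambda .$$

These also satisfy (C.2). ∎

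## Appendix D. Dynamics of a module

Take either device. For $1\le s\le M-2$, define

$$\ell_s(x)=\sum_{i\text{ a neighbor of }i_s}|x_i-v_i^s| .$$

This function is affine on the cube and vanishes on the edge $[v^s,v^{s+1}]$. Wherever it vanishes, so does $\partial_{i_s}E$. By (W3), it is at least $1$ at $v^0$, and at least $1$ at one of any three consecutive vertices of the walk. In the counter it is also at least $1$ at $v^M$, by Lemma 8.

Introduce one *witness* variable $y_\ell$ for each distinct function $\ell$ among the $\ell_s$. By (W2), there are at most $32$ witnesses per bit, and each bit occurs in a bounded number of these functions. Let $N$ be the total number of bits and witnesses.

Introduce also $2\Lambda N$ *inhibitor* variables $r_m$, where $\Lambda$ is a large absolute integer. With $\eta=\theta^5\min_i\lambda_i$, define the *module*

$$F=Q-\eta x_\star+\sum_\ell y_\ell\big(\ell(x)-\theta^4\big)+\sum_{m=1}^{2\Lambda N}r_m\Big(\eta+\frac1{2N}\Big(\sum_ix_i+\sum_\ell y_\ell\Big)\Big).$$

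It has $O(J)$ variables. Its gradient entries and absolute Hessian row sums are bounded on the cube by an absolute constant.

**Proposition 10.** *Run mirror descent on a module from the center, with steps in $(0,1]$ of divergent sum. There are iteration times $T_0<\dots<T_M$ and numbers $L_0,\dots,L_{M-1}$ with the following properties.*

1. *We have $1/\eta\le L_0\le\eta^{-C}$ and*
$$cL_s\le T_{s+1}-T_s\le T_{s+1}\le CL_s,\qquad cL_s\le\theta L_{s+1}\le CL_s .$$
2. *Every iterate with time in $[T_1,T_{M-1})$ has gap at least $\theta^4/4$.*
3. *Let $1\le s<M$ and $T_s\le\tau\le T_s+cL_s$. Each bit, witness and inhibitor is within $\sigma(-c\eta(\tau-T_s))$ of its value in $(v^s,0,0)$. For the counter this also holds with $s=M$, at all times $\tau\ge T_M$.*

**Proof.** We argue by induction over the iterations, defining a position $\bar x(\tau)$ as we go.

For the counter, the force pattern is always available. For the rotor, the hypotheses of Lemma 9 concern only the iterates already constructed. Steps 1 and 3 verify them with a constant $C_1$ that is independent of $a$ and $A$. We may therefore use the force pattern at each stage of the induction.

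All inhibitors have the same value $r$. Their dual variable satisfies $\dot u_r\le-\eta$.

*Step 1: leaving the center.* Put $U=|\varphi'(2\eta)|\ge1$. Let $T_0\le U/\eta+1$ be the first time at which $r\le2\eta$. Before $T_0$, set $\bar x=0$.

Suppose that $\tau<T_0$ and that all bits and witnesses are at most $r$, as they are initially. By the force pattern, (W1) and $\ell(0)\ge1$, the first three terms of $F$ contribute at least $-\eta-C'r$ to the derivative in any bit or witness. The constant $C'$ is absolute. Take $\Lambda\ge C'+2$. Then each bit or witness satisfies

$$\dot u_i\le\eta-2r\le-r,\qquad\text{while}\qquad\dot u_r\ge-\eta-r/2\ge\eta-2r .$$

So all bits and witnesses remain at most $r$ up to time $T_0$. At that time their dual variables are at most $-\max\{U,\eta T_0\}$.

Put $H_0=-u_\star(T_0)$. The preceding rates give

$$U\le H_0\le CT_0,\qquad\sum_{\tau_k<T_0}t_k\,r(\tau_k)\le H_0 . \tag{D.1}$$

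Also $\dot u_i\le-x_i$ for every bit. In the rotor, all bits are therefore at most $\beta^3$ at all times between $|\varphi'(\beta^3)|/\beta^3$ and $T_0$. By (C.1), this gives hypothesis 2 of Lemma 9 before $T_0$.

*Step 2: phases and invariants.* Phase $s$ is the time interval $[T_s,T_{s+1})$. In this phase, the *depth* of bit $i$ is $D_i=(2v_i^s-1)u_i$. The position is $(s,\nu)$, where $\nu$ is the number

$$\frac{|x_{i_s}-v^s_{i_s}|-2\eta}{1-4\eta}$$

truncated to $[0,1]$. Thus $\nu\le\frac12$ exactly when $D_{i_s}\ge0$.

Let $H_s$ be the depth of $i_s$ at time $T_s$, and put

$$L_0=H_0/\eta,\qquad L_s=H_s/(\theta\lambda_{i_s})\quad(s\ge1).$$

Let $T_1$ be the first iteration time after $T_0+C_*L_0$, where $C_*$ is chosen below. For $s\ge1$, let $T_{s+1}$ be the first time after $T_s$ at which $D_{i_s}\le-U$. We maintain two invariants.

**(I1)** Every bit other than $i_s$ has depth at least $U$. At time $T_s$ this holds for $i_s$ as well.

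**(I2)** Every witness and inhibitor has dual value at most $-\max\{U,\eta\tau\}$.

Both hold at $T_0$. For the inhibitors, (I2) persists automatically.

*Step 3: rates under the invariants.* The invariants give $\|x-\bar x\|_\infty\le2\eta$ and $y_\ell,r\le2\eta$. Hence $\dot D_i=B_i+O(\eta)$ for each ordinary bit. Since $\eta\le\theta^5\lambda_i$, these rates satisfy (C.2) with $2C_0$ in place of $C_0$.

As $\sigma$ is Lipschitz, $\nu$ moves at speed at most $C\theta\lambda_{i_s}$ in each phase $s\ge1$. The two definitions of $\bar x$ at a phase boundary agree. In the rotor, $\zeta_0(\bar x)$ is constant in phase $0$, and $2\eta\le\beta^3$. So both hypotheses of Lemma 9 persist.

Each witness satisfies

$$\dot u_\ell\le-(1-\nu)\ell(v^s)+2\theta^4 . \tag{D.2}$$

By (W1), the starter satisfies $|\dot u_\star|\le C\eta$ in phase $0$. In every phase it satisfies $\dot u_\star\ge\eta-C\max_\ell\{r,y_\ell\}$. By (I2) and (2.1), there is a constant $\Gamma\ge1$ such that

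$$\dot u_\star\ge\eta/2\qquad\text{whenever }\tau\ge\Gamma U/\eta . \tag{D.3}$$

*Step 4: the length of a phase.* In phase $0$, the starter begins at $-H_0$ and stays negative for a time at least $cL_0$. It loses at most $C\Gamma H_0$ before (D.3) applies. A sufficiently large $C_*\ge\Gamma$ therefore ensures $u_\star(T_1)\ge U$.

In a later phase, $D_{i_s}$ decreases from $H_s\ge U$ at a rate between $c\theta\lambda_{i_s}$ and $C\theta\lambda_{i_s}$.

Thus, as long as the invariants hold, every phase has the following property, with constants independent of $s$:

$$\text{the phase lasts between }cL_s\text{ and }CL_s,\text{ and }\nu\le\tfrac12\text{ during its first }cL_s\text{ time units.} \tag{D.4}$$

*Step 5: preservation of (I1), and growth.* The depth of every bit other than $i_s$ and $i_{s+1}$ increases.

The bit $i=i_{s+1}$ first gains depth at rate at least $c\lambda_i$, for a time at least $cL_s$. It then loses at most $C\theta\lambda_iL_s$ in total. For small $\theta$, its depth never drops below its value at $T_s$, and $H_{s+1}\ge c\lambda_iL_s$. This proves (I1) and

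$$L_{s+1}\ge cL_s/\theta\ge2L_s .$$

Since $T_0\le2L_0$, summing (D.4) gives $T_{s+1}\le CL_s$.

For the reverse bound, note that $|\dot u_i|\le C\lambda_i+Cr$ before $T_0$, and $|\dot u_i|\le C\lambda_i$ afterwards. By (D.1) and $H_0=\eta L_0$,

$$H_{s+1}\le C\lambda_iT_{s+1}+CH_0\le C\lambda_iL_s .$$

Hence $L_{s+1}\le CL_s/\theta$.

*Step 6: preservation of (I2).* In phase $0$ we have $\ell(v^0)\ge1$. So (D.2) and (D.4) give $u_\ell(\tau)\le u_\ell(T_0)-c(\tau-T_0)$, which suffices.

In a phase $s\ge1$, choose $s'$ with $\max\{0,s-3\}\le s'<s$ and $\ell(v^{s'})\ge1$. The first part of phase $s'$ lowered $u_\ell$ by at least $cL_{s'}$, and $\dot u_\ell\le2\theta^4$ at all times. Up to the end of phase $s$ we have $\tau\le CL_s\le C\theta^{-3}L_{s'}$. Therefore

$$u_\ell(\tau)\le(2\theta^4-c\theta^3)\tau\le-\eta\tau\le-U .$$

This closes the induction. Together with (C.1) and (D.1), it proves assertion 1.

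*Step 7: the remaining assertions.* Let $1\le s\le M-2$. In phase $s$ we have $\ell_s(\bar x)=0$. The corresponding witness is at most $\frac12$ and has derivative

$$\ell_s(x)-\theta^4+\Lambda r\le-\theta^4/2 .$$

Moving this coordinate to $1$ proves assertion 2.

For assertion 3, decrease $c$ so that $D_{i_s}\ge H_s/2$ on $[T_s,T_s+cL_s]$. Note that $H_s/2\ge\eta L_s$. Also $H_s\ge c\lambda_{i_s}U/\eta\ge2U$, so $\bar x=v^s$ on this interval. All other depths grow at rate at least $\eta/2$, and (I2) covers the witnesses and inhibitors.

For the counter after $T_M$, use the position $(M,0)$. Every depth then grows at rate at least $\eta/2$, and every witness has $\dot u_\ell\le-\frac12$. So the invariants and the estimate hold forever. ∎

## Appendix E. Proof of Theorem 2

We add modules on disjoint sets of variables. They evolve independently, and the gap of their sum is the sum of their gaps. We arrange that their windows of large gap overlap.

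*Step 1: the counters.* By Proposition 10, a module has $T_1\le\eta^{-C}$. Both $T_{M-1}$ and $L_{M-2}$ are at least $\theta^{-M/2}$. A counter with $j$ levels therefore has gap at least $\theta^4/4$ at all times in

$$\big[\theta^{-C_2j},\ \theta^{-3^j}\big),$$

for a constant $C_2$. Fix $j_0$ such that $3^j>2C_2j$ for all $j\ge j_0$.

Take counters with $j_0,2j_0,4j_0,\dots,J$ levels. Their windows overlap. Choose $J$ as large as possible while leaving room, among the $n$ variables, for one more variable and for a rotor module with $J$ gears. For large $n$ we have $J\ge c_1n$, with a constant $c_1\le\frac12$.

Put $C_3=C_2j_0+4$, and add the linear term $\theta^{C_3}z$ in the extra variable $z$. Up to time $\theta^{-C_2j_0}$, its dual variable has modulus at most $\theta$. During this period it contributes a gap of at least $\theta^{C_3}/4$.

*Step 2: the rotor and the objective.* Let $c_0\in(0,1]$ be an absolute constant such that $c_0$ times any sum of the kind considered here satisfies the bounds in Assumption 1. Define $\theta$ by

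$$c_0\theta^{C_3}=8\epsilon,$$

and put $q=\lfloor d^{c_1}\rfloor$.

If $q\ge16$, add a rotor module with parameters $q$ and $J$. Its degree is $2q\le d$. For small $\epsilon$, the hypothesis on $d$ gives $q\le2^J\sqrt{\log(1/\epsilon)}\le2^J\log(1/\theta)$. For large $J$, the rotor therefore satisfies

$$\log T_1\le C\big(qJ+\log(1/\theta)\big)<3^J\log(1/\theta).$$

So its window begins before that of the last counter ends. If $q<16$, add nothing; in this case $d$ is bounded by a constant.

Let $f$ be $c_0$ times the resulting sum. Mirror descent on $f$ is mirror descent on the sum with steps $c_0t_k$, and we measure time with these steps.

From now on $M$, $T_s$ and $L:=L_{M-2}$ refer to the last module. We have shown that

$$\operatorname{Gap}(x^k)\ge2\epsilon\quad\text{at all times before }T_{M-1}.$$

In both cases $M\ge d^{cn}$, and $L\ge\theta^{-M/2}$.

*Step 3: trapping.* Let $\eta_*$ be the smallest of $\theta^{C_3}$ and the values of $\eta$ in all modules. Then $\eta_*\ge\theta^{CJ}$ without a rotor, and $\eta_*\ge\theta^{CqJ}$ with one. For $n_0$ large, $L$ thus exceeds any prescribed constant power of $n/\eta_*$.

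An earlier module with $M'$ words completes its walk by time $\theta^{-3M'}\eta_*^{-C}$. This is at most $\sqrt L$, because $M'/M\to0$ as $J\to\infty$.

Apply assertion 3 of Proposition 10 on the time interval

$$\mathcal T=[T_{M-2}+cL/3,\ T_{M-2}+cL],$$

with $c$ small enough that $\mathcal T$ ends before $T_{M-1}$. By (C.1), throughout $\mathcal T$ every bit, witness and inhibitor of every module is within $L^{-c'}$ of a fixed value in $\{0,1\}$, for a constant $c'>0$. The same holds for $z$. Unused variables stay at $\frac12$.

If there is a rotor, then $\Delta\zeta_0=0$ and $\rho\le L^{-c'}$ in (C.6) throughout $\mathcal T$. Since $\mu\ge\eta_*$, it follows that $\|G\|\le CqL^{-c'}$ on the second half of $\mathcal T$.

By (C.5), $\Phi$ is strongly convex in $\zeta$ on a ball of radius $c\beta/q$ around each of these iterates. Hence $G$ has a zero within distance $CL^{-c'}$ of the iterate, and this zero is unique in the ball. The steps are much shorter than the radius of the ball, so consecutive iterates have the same zero.

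Let $\tilde x$ be the point formed by these values. On the second half of $\mathcal T$,

$$\|x^k-\tilde x\|\le C\sqrt n\,L^{-c'}\le\epsilon .$$

The only coordinates of $\tilde x$ in $(0,1)$ are gear variables and unused variables, and $\nabla f(\tilde x)$ vanishes on them. In the last module, the witness of $\ell_{M-2}$ equals $0$ and has derivative $-c_0\theta^4<0$. Thus $\tilde x$ is a spurious stationary point.

Finally, the steps are at most $1$, so the second half of $\mathcal T$ contains at least $cL$ iterates. Since $\theta\le\epsilon^{1/(2C_3)}$ for small $\epsilon$, this number exceeds $\epsilon^{-d^{cn}}+1$ after decreasing $c$ and increasing $n_0$. ∎
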